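# Iteration Bounds for Disjunctive Cutting Plane Algorithms in Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian and Mehrotra gave a disjunctive cutting plane algorithm that solves a bilinear program with bounded variables to $\epsilon$-optimality, or detects infeasibility, in finitely many iterations. Each iteration enumerates all vertices within $\gamma>0$ of optimal, and no bound on the number of iterations is given. Using the same disjunctions, we replace the enumeration by a short walk and add one cut per iteration. For fixed dimensions, variable bounds and objective range, and for $0<\gamma\le\epsilon$, we need $O(\gamma^{-1}\epsilon^{-(n+5)})$ cuts, where $n$ is the size of the smaller block of variables. We also show that $\gamma=0$ suffices for finite termination if the optimal vertices and the cuts are suitably selected.

Two lower bounds hold for these disjunctions. On a fixed instance with two variables, every algorithm that cuts only at optimal vertices needs $\exp(\Omega(1/\epsilon))$ iterations, whereas $O(\epsilon^{-7})$ suffice with $\gamma=\epsilon$. Moreover, no bound that is independent of the number of constraints, and holds for every fixed size of the larger block, can have an exponent below $n$.

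**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Iteration complexity, Global optimization

## 1 Introduction

We consider the continuous bilinear program

$$
\begin{aligned}
\min_{x,y}\ & \boldsymbol f_0^\top x+\boldsymbol g_0^\top y+x^\top \boldsymbol A_0y\\
\text{s.t. }& \boldsymbol f_\iota^\top x+\boldsymbol g_\iota^\top y+x^\top \boldsymbol A_\iota y+b_\iota\le 0,\quad \iota\in[\kappa],\\
&\underline x\le x\le\overline x,\quad \underline y\le y\le\overline y,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and arbitrary matrices $\boldsymbol A_\iota$. By symmetry we take $n\le m$. We ask how many cuts a pure cutting plane algorithm needs for (1), and at which vertices it has to generate them.

Early cutting plane methods, such as those of Konno (1976) and Sherali and Shetty (1980), treat the case in which $x$ and $y$ range over separate polytopes. Saxena et al. (2010) derived disjunctive cuts from secant inequalities for nonconvex quadratic constraints. Fampa and Lee (2018) adapted these cuts to bilinear terms and generated them at an optimal vertex of the current relaxation.

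The closest result to ours is Theorem 1 of Rahimian and Mehrotra (2020), which builds on Owen and Mehrotra (2001). Their algorithm generates cuts at all vertices whose value is within $\gamma>0$ of the relaxation bound. Under a stability assumption, it returns an $\epsilon$-optimal solution or detects infeasibility after finitely many iterations. The proof is a limiting argument. It needs $\gamma>0$ and gives no iteration count.

Convergence of iterated closures for general closed sets was studied by Averkov (2011) and Bienstock et al. (2016). For the successive convex relaxations of Kojima and Tunçel (2000), the number of rounds was bounded by Kojima and Takeda (2001) and by Tunçel and Xu (1999). A round of those methods processes all directions, or a discretized set of directions. Basu et al. (2020) study the length of disjunctive cutting plane proofs in mixed-integer optimization. We know of no earlier bound on the number of cuts of Fampa and Lee's type needed to solve (1).

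We prove four results for the disjunctions used by Rahimian and Mehrotra. Below, $R$ bounds the variables, $Q=35R^2/\epsilon$, and $V$ is at most the range of the objective on the initial relaxation.

1. **An explicit bound without vertex enumeration (Theorem 1).** For $0<\gamma\le\epsilon\le R^2$, at most $3n^2mQ^{n+5}(1+V/\gamma)$ cuts suffice. Each is found by visiting at most $nQ^4$ vertices, all within $\gamma$ of optimal. No stability assumption is used.
2. **Finite convergence with $\gamma=0$ (Theorem 2).** A different selection of vertices and cuts terminates while cutting only at optimal vertices. For fixed $n,m,R$, its bound is exponential in a polynomial of $1/\epsilon$.
3. **Near-optimal vertices save exponentially many iterations (Theorem 3).** On one instance with $n=m=1$ and for small $\epsilon$, every selection of cuts at $\gamma$-optimal vertices needs $\min\{\epsilon/\gamma,\exp(\Omega(1/\epsilon))\}$ iterations.
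4. **The exponent is optimal up to an additive constant (Theorem 4).** For every $\nu<n$ there is a fixed $m$ for which $\Omega(\epsilon^{-\nu})$ cuts can be necessary. The number of constraints in these instances grows with $1/\epsilon$.

Section 2 recalls the disjunctions, and Section 3 constructs our separating inequalities. Section 4 contains the algorithms, Section 5 the lower bounds, and Section 6 concludes.

**Notation and Definitions:** We write $[d]=\{1,\dots,d\}$ and $a^+=\max\{a,0\}$. The objective in the lifted space is denoted by $c$. For a nonempty polytope $S$, let $\theta(S)=\min_Sc$. A point $z\in S$ is *$\gamma$-optimal in $S$* if $c(z)\le\theta(S)+\gamma$, and *optimal* if this holds with $\gamma=0$. All linear programs (LPs) are solved exactly.

## 2 The Lifted Problem and Its Disjunctions

Let $z=(x,y,W)$ and $c(z)=\boldsymbol f_0^\top x+\boldsymbol g_0^\top y+\operatorname{tr}(\boldsymbol A_0^\top W)$. Let $\mathcal K$ be defined by the constraints of (1), with $W$ in place of $xy^\top$, together with the inequalities of McCormick (1976). Then $\mathcal K$ is a polytope, which we assume nonempty in Sections 2–4. Problem (1) asks for

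$$c^*=\min_{\mathcal F}c,\qquad \mathcal F=\{z\in\mathcal K: W=xy^\top\},$$

with $c^*=+\infty$ if $\mathcal F=\emptyset$.

Fix orthonormal bases $u_1,\dots,u_n$ of $\mathbb R^n$ and $v_1,\dots,v_m$ of $\mathbb R^m$. Choose $R>0$ so that the linear functions

$$\xi_i=u_i^\top x/R,\qquad \eta_j=v_j^\top y/R,\qquad \omega_{ij}=u_i^\top Wv_j/R^2$$

take values in $[-1,1]$ on $\mathcal K$. Put $r_{ij}=\omega_{ij}-\xi_i\eta_j$, and let $0<\epsilon\le R^2$. As in Rahimian and Mehrotra (2020), $z\in\mathcal K$ is *$\epsilon$-feasible* if $R^2|r_{ij}(z)|\le\epsilon$ for all $i,j$. It is an *$\epsilon$-optimal solution* of (1) if, in addition, $c(z)\le c^*+\epsilon$.

### 2.1 Disjunctive Cuts

Let $S\subseteq\mathcal K$ be a polytope, let $\hat z\in S$, and let $u,v$ be unit vectors. Put

$$p=\frac{u^\top x+v^\top y}{2R},\qquad q=\frac{u^\top x-v^\top y}{2R},\qquad \omega=\frac{u^\top Wv}{R^2},$$

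so that $\omega=p^2-q^2$ on $\mathcal F$. Split the range of $p$ over $S$ at $\hat p=p(\hat z)$, and split the range of $q$ at $\hat q=q(\hat z)$. A piece $[a,a']$ of the first range and a piece $[b,b']$ of the second define a *term*. It consists of the points of $S$ that satisfy the convex constraints

$$
\begin{gathered}
a\le p\le a',\qquad b\le q\le b',\\
-(q-b)(b'-q)\ \le\ \omega-p^2+q^2\ \le\ (p-a)(a'-p).
\end{gathered}\tag{2}
$$

Let $\mathcal D(S,\hat z)$ be the union of the four terms. This is the disjunction of Fampa and Lee (2018), with the breakpoints of Rahimian and Mehrotra (2020, Construction 1).

Following Fampa and Lee, we may replace the convex squares by their tangents at $\hat z$. This adds $(q-\hat q)^2$ to the upper bound in the second line of (2) and subtracts $(p-\hat p)^2$ from the lower bound. The result is a union $\mathcal D^L(S,\hat z)$ of four polytopes, and

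$$\mathcal F\cap S\subseteq\mathcal D(S,\hat z)\subseteq\mathcal D^L(S,\hat z).$$

We add the subscript $ij$ when $(u,v)=(u_i,v_j)$. Our algorithms use only cuts valid for $\mathcal D^L_{ij}$. Our lower bounds allow every cut valid for $\mathcal D$.

**Lemma 1.** *Let $z\in\mathcal D^L_{ij}(S,\hat z)$ and $d=|\xi_i(z)-\xi_i(\hat z)|+|\eta_j(z)-\eta_j(\hat z)|$. Then $|r_{ij}(z)|\le d+d^2/4$.*

*Proof.* We have $r_{ij}=\omega-p^2+q^2$, and both $|p-\hat p|$ and $|q-\hat q|$ are at most $d/2$. One factor of $(p-a)(a'-p)$ equals $|p-\hat p|$, and the other is at most $2$. Hence $r_{ij}\le 2|p-\hat p|+(q-\hat q)^2\le d+d^2/4$. The lower bound is symmetric. □

### 2.2 Motivating Example

**Example 1.** Consider $\min\{-xy:\ x=0,\ -1\le x,y\le1\}$, with $R=1$. In the coordinates $(y,W)$,

$$\mathcal K=\{|W|\le1-|y|\},\qquad \mathcal F=[-1,1]\times\{0\},\qquad c=-W.$$

The only unit vectors are $\pm1$. For every choice of signs and every polytope $S$ with $\mathcal F\subseteq S\subseteq\mathcal K$, the constraints (2) give

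$$
\mathcal D(S,\hat z)=\{(y,W)\in S:|W|\le\varphi(y)\},\qquad
\varphi(y)=\begin{cases}(1+y)(\hat y-y)/4,&y\le\hat y,\\ (1-y)(y-\hat y)/4,&y\ge\hat y.\end{cases}\tag{3}
$$

Once the gap is of order $\epsilon$, this disjunction removes points with $|y|\le3/4$ only within distance $O(\epsilon)$ of $\hat y$. The location of the cuts therefore matters, as Section 5.1 will quantify.

## 3 Separating Inequalities from a Polyhedral Potential

We construct a convex piecewise linear function with the following property: around each piece, either all points are $\epsilon$-feasible or a single disjunction removes them all. Two ingredients are borrowed. Measuring progress with a strictly convex function is in the spirit of Kojima and Takeda (2001). Describing nearest-point cells by tangent planes of a paraboloid is standard (Edelsbrunner and Seidel, 1986).

**Construction 1.** Let

$$h=1/\lceil16R^2/\epsilon\rceil,\qquad \delta=h^4,\qquad G=h\mathbb Z\cap[-1,1].$$

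For $g\in G$, let $\psi_g(t)=t^2-(t-g)^2$, which is affine in $t$. For $g\in G^n$, $i\in[n]$, $j\in[m]$, $s\in\{\pm1\}$ and $f\in G$, define the affine functions

$$
\begin{aligned}
L_g&=\sum_{l=1}^n\psi_{g_l}(\xi_l)+13h^2,\\
L_{g,i,j,s,f}&=\sum_{l=1}^n\psi_{g_l}(\xi_l)+sh(\omega_{ij}-g_i\eta_j)+h^2\psi_f(\eta_j).
\end{aligned}
$$

We call their indices $k$ of the *first* and *second kind*, respectively. The *potential* and its *cells* are

$$\Phi=\max_kL_k,\qquad C_k=\{z\in\mathcal K:L_k(z)>\Phi(z)-\delta\}.$$

Each function discretizes at most one coordinate of $y$. This keeps $m$ out of the exponent in our bounds.

We have $\epsilon/(17R^2)\le h\le\epsilon/(16R^2)\le1/16$, and so $|G|\le Q=35R^2/\epsilon$. On $\mathcal K$, all the $L_k$ take values in $[-3n-2h-3h^2,\ n+2h+h^2]$, an interval of length at most $\Delta:=5n$. If $N$ is the number of indices, then

$$N\le3nmQ^{n+1},\qquad 1+2\Delta/\delta\le nQ^4.\tag{4}$$

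Let $k(z)$ denote an index with $L_{k(z)}(z)=\Phi(z)$. It can be found without listing the grid. For each $(i,j,s)$, round $\xi_l$ for $l\ne i$, $\xi_i-sh\eta_j/2$, and $\eta_j$ to $G$. Then compare these $2nm$ candidates with the index of the first kind obtained by rounding $\xi$.

**Lemma 2.** *(a) If $k$ is of the first kind, every point of $C_k$ is $\epsilon$-feasible.*

*(b) If $k=(g,i,j,s,f)$, then $R^2|r_{ij}|>\epsilon/2$ on $C_k$. Moreover, for every polytope $S\subseteq\mathcal K$ and every $\hat z\in S\cap C_k$,*

$$L_k\le\Phi-\delta\quad\text{on }\mathcal D^L_{ij}(S,\hat z).\tag{5}$$

*Proof.* At a point of $C_k$ we have $L_{k'}-L_k<h^4$ for every index $k'$.

(a) Let $k=g$. Replacing $g_i$ by a grid point nearest to $\xi_i$ gives $(\xi_i-g_i)^2-h^2/4<h^4$, so $|\xi_i-g_i|<h$. Taking $k'=(g,i,j,\pm1,0)$ and using $\psi_0=0$ gives $|\omega_{ij}-g_i\eta_j|<13h+h^3$. Hence $|r_{ij}|<15h\le\epsilon/R^2$.

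(b) We make three comparisons at an arbitrary point of $C_k$.

First, replace $f$ by a grid point nearest to $\eta_j$. This gives $(\eta_j-f)^2-h^2/4<h^2$, so $|\eta_j-f|<2h$.

Second, put $t=|\xi_i-g_i|$ and replace $g_i$ by a grid point nearest to $\xi_i$. This gives

$$t^2-h^2/4-h(t+h/2)<h^4.$$

For $t\ge2h$ the left side is at least $5h^2/4$. Hence $t<2h$.

Third, take $k'=g$. Since $\psi_f(\eta_j)\le1$, we obtain $s(\omega_{ij}-g_i\eta_j)>13h-h-h^3\ge11h$. Therefore $|r_{ij}|>9h>\epsilon/(2R^2)$.

Suppose now that $z\in C_k\cap\mathcal D^L_{ij}(S,\hat z)$. The first two comparisons apply to both $z$ and $\hat z$, so $d<8h$ in Lemma 1. Then $|r_{ij}(z)|<8h+16h^2\le9h$, a contradiction. Thus $\mathcal D^L_{ij}(S,\hat z)$ misses $C_k$, which is (5). □

## 4 Cutting Plane Algorithms with Explicit Bounds

### 4.1 Cuts at Near-Optimal Vertices

Fix $\gamma>0$, and put $M=\Delta/\gamma$ and $\Psi=\Phi-Mc$. Each iteration of Algorithm 1 starts at an optimal vertex. The disjunction there yields either a cut violated by at least $\delta/2$ or a vertex with a larger value of $\Psi$.

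**Algorithm 1.**

1. Set $t=0$ and $S^0=\mathcal K$.
2. Let $\hat z$ be an optimal vertex of $S^t$.
3. If $\hat z$ is $\epsilon$-feasible, stop and return it.
4. Let $k=k(\hat z)$. By Lemma 2(a), it has the form $(g,i,j,s,f)$. If $\mathcal D^L_{ij}(S^t,\hat z)$ is empty, stop and report infeasibility. Otherwise, let $z'$ maximize $L_k-Mc$ over this set, with value $\rho$.
5. If $\rho\le\Psi(\hat z)-\delta/2$, set $S^{t+1}=S^t\cap\{L_k-Mc\le\rho\}$, increase $t$ by one, and go to step 2.
6. Otherwise, replace $\hat z$ by a vertex of $S^t$ that maximizes $L_{k(z')}-Mc$, and go to step 3.

Each visited vertex costs at most nine LPs: one to find it, four for the ranges of $p$ and $q$, and four for $\rho$.

**Lemma 3.** *Iteration $t$ visits at most $nQ^4$ vertices. All of them are $\gamma$-optimal in $S^t$ and satisfy*

$$\min_{\mathcal K}\Phi-M\theta(S^t)\le\Psi(\hat z)\le\max_{\mathcal K}\Phi-M\theta(S^t).\tag{6}$$

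*Proof.* Suppose that step 6 replaces $\hat z$ by $z''$. By the choice of $z''$ and by (5),

$$\Psi(z'')\ge\Psi(z')\ge L_k(z')+\delta-Mc(z')=\rho+\delta>\Psi(\hat z)+\delta/2.$$

The lower bound in (6) holds at the first vertex, and hence at all later ones. The upper bound holds throughout $S^t$. So at most $1+2\Delta/\delta\le nQ^4$ vertices are visited. The lower bound also gives $M(c(\hat z)-\theta(S^t))\le\Delta$, which is $\gamma$-optimality. □

We can now state the main result.

**Theorem 1.** *Let $0<\epsilon\le R^2$ and $\gamma>0$, and put $V=\min\{c^*,\max_{\mathcal K}c\}-\theta(\mathcal K)$. For any orthonormal bases, Algorithm 1 stops after adding at most*

$$3n^2m\left(\frac{35R^2}{\epsilon}\right)^{n+5}\left(1+\frac V\gamma\right)$$

*cuts. Each iteration solves at most $9nQ^4$ LPs and builds disjunctions only at $\gamma$-optimal vertices. The algorithm either correctly reports $\mathcal F=\emptyset$, or returns an $\epsilon$-feasible point $\hat z$ with $c(\hat z)\le c^*+\gamma$. For $\gamma\le\epsilon$, this point is an $\epsilon$-optimal solution.*

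*Proof.* Every cut is valid for $\mathcal D^L_{ij}(S^t,\hat z)\supseteq\mathcal F\cap S^t$. Thus $\mathcal F\subseteq S^t$ for all $t$, and a report of infeasibility is correct. The polytopes stay nonempty, since step 5 keeps $z'$. By Lemma 3, a returned point satisfies $c(\hat z)\le\theta(S^t)+\gamma\le c^*+\gamma$. The same lemma gives the claims about a single iteration.

It remains to count the cuts. We have $\theta(\mathcal K)\le\theta(S^t)\le\theta(\mathcal K)+V$. By (6), the values of $\Psi$ at all visited vertices therefore lie in one interval of length $\Delta+MV$.

Suppose that a cut with index $k$ is made at $\hat z$, and a later cut with the same index is made at $\tilde z$. Since $\tilde z$ satisfies the earlier cut,

$$\Psi(\tilde z)=L_k(\tilde z)-Mc(\tilde z)\le\Psi(\hat z)-\delta/2.$$

Each index is therefore used at most $1+2(\Delta+MV)/\delta\le nQ^4(1+V/\gamma)$ times. Multiplying by the bound on $N$ in (4) completes the proof. □

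If no $\epsilon$-feasible point exists, the algorithm must report infeasibility. If $\mathcal F$ is empty but $\epsilon$-feasible points exist, either outcome is possible. The stability assumption of Rahimian and Mehrotra (2020) excludes this last case.

### 4.2 Cuts at Optimal Vertices

We now remove the hypothesis $\gamma>0$. An *optimal step* on a polytope $S$ selects an optimal vertex $\hat z$ and a pair $(i,j)$. It stops if $\hat z$ is $\epsilon$-feasible or if $\mathcal D^L_{ij}(S,\hat z)=\emptyset$. Otherwise it adds one inequality that is valid for $\mathcal D^L_{ij}(S,\hat z)$ and violated by $\hat z$.

The idea is that deliberately weak cuts can make any prescribed point optimal. Put

$$\tau=\delta/4,\qquad \lambda=\delta/(8\Delta),\qquad J=32(\Delta/\delta)^2.$$

Let $\sigma(S,b)$ be the number of triples $(k,l,r)$, with $r\in\tau\mathbb Z\cap[0,\Delta]$, for which $\{L_k-L_l\ge r\}$ meets $S\cap\{c<b\}$. This number does not increase when $S$ shrinks or $b$ decreases, and it is at most $N^2(4\Delta/\delta+1)$.

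**Lemma 4.** *Let $S\subseteq\mathcal K$ be a polytope, $w\in S$, $b=c(w)$ and $\theta=\theta(S)$, and let $\sigma(S,b)\le s$. There is a sequence of at most $(J+1)^s-1$ optimal steps that either stops or produces a polytope $S'$ with $\theta(S')=b$. In the latter case, $S'$ contains $w$ and every $z\in S$ with $c(z)\ge b+\lambda(b-\theta)$.*

*Proof.* Call the points that $S'$ must contain *protected*. We use induction on $s$, and we may assume that no step stops. If $\theta=b$, there is nothing to do. This covers $s=0$, because $(k,k,0)$ is counted whenever $\theta<b$.

Let $\theta<b$, and put

$$l=k(w),\qquad \rho=\max\{\Phi(z)-L_l(z):z\in S,\ c(z)\le b\}.$$

*Case 1: $\rho<\delta$.* Then $S\cap\{c\le b\}\subseteq C_l$. Take any optimal vertex. It is not $\epsilon$-feasible, so by Lemma 2 the index $l$ is of the second kind and the corresponding disjunction misses $C_l$. Hence $c\ge b$ is a valid cut, and adding it finishes this case.

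*Case 2: $\rho\ge\delta$.* Choose $k$ so that $E=L_k-L_l$ has maximum $\rho$ on $S\cap\{c\le b\}$. Choose $r\in\tau\mathbb Z$ with $\rho-2\tau\le r<\rho-\tau$. Since $S\cap\{c<b\}$ is dense in $S\cap\{c\le b\}$, both $(k,l,r)$ and $(k,l,r+\tau)$ are counted in $\sigma(S,b)$.

With $M'=2\Delta/(\lambda(b-\theta))$, we claim that

$$\Phi-L_l\le\rho+M'(c-b)^+\quad\text{on }S.\tag{7}$$

Indeed, move a point $z$ with $c(z)>b$ towards an optimal point until its value is $b$. This takes at most a fraction $(c(z)-b)/(b-\theta)$ of the segment. Each affine function $L_{k'}-L_l$ varies by at most $2\Delta$ on the whole segment, and (7) follows.

Start with $T=S$. Repeat the following pass as long as $\theta(T)<b$ and $T\cap\{E\ge r\}$ contains a point with $c\le b-\lambda(b-\theta(T))$.

(i) Let $w'$ minimize $c$ over $T\cap\{E\ge r\}$, and put $b'=c(w')<b$. The triple $(k,l,r)$ is not counted in $\sigma(T,b')$, so $\sigma(T,b')\le s-1$. Apply the induction hypothesis to $T$ and $w'$. It gives a polytope $T'$ in which $w'$ is optimal. Since $b'+\lambda(b'-\theta(T))\le b$, no point with $c\ge b$ is lost. In particular, no protected point is lost.

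(ii) Let $\hat z$ be a vertex that maximizes $E$ on the optimal face of $T'$. Then $E(\hat z)\ge r\ge\rho-\delta/2$ and $\Phi(\hat z)-L_l(\hat z)\le\rho$, so $\hat z\in C_k$. By Lemma 2, (7), and the fact that $c\ge b'$ on $T'$, the inequality

$$E\le\rho-\delta+M'(c-b')\tag{8}$$

is valid for the disjunction at $\hat z$ given by $k$. It is violated by $\hat z$. Add it to $T'$ to obtain the new $T$.

The point $w$ satisfies (8), because $E(w)\le0\le\rho-\delta$. At every other protected point, the right side of (8) is at least $2\Delta$. So all protected points remain.

After the pass, every point of $T\cap\{E\ge r\}$ satisfies

$$c\ge b'+\frac{\delta}{2M'}=b'+\frac{b-\theta}{J}.$$

All values $b'$ lie in $[\theta,b)$, and $J$ is an integer. So there are at most $J$ passes.

When the passes end, we are done if $\theta(T)=b$. Otherwise, no $z\in T$ has both $c(z)\le b$ and $E(z)\ge r+\tau$. For if one did, moving it a fraction $\lambda$ of the way to an optimal point of $T$ would give a point with $E\ge r+\tau-2\Delta\lambda=r$ and $c\le b-\lambda(b-\theta(T))$. Another pass would then be made.

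Hence $\sigma(T,b)\le s-1$, and we apply the induction hypothesis to $T$ and $w$. This keeps all protected points, since $\theta(T)\ge\theta$. The total number of steps is at most

$$J(J+1)^{s-1}+(J+1)^{s-1}-1=(J+1)^s-1.\qquad\square$$

**Theorem 2.** *Let $0<\epsilon\le R^2$. There is an algorithm that builds disjunctions only at optimal vertices, adds one violated cut per iteration, never deletes a cut, and stops after at most*

$$\exp\!\big(O(n^3m^2Q^{2n+6}\log(nQ))\big)$$

*cuts, where the implied constant is absolute. It either correctly reports $\mathcal F=\emptyset$ or returns an $\epsilon$-feasible point $\hat z$ with $c(\hat z)\le c^*$.*

*Proof.* Every choice in the proof of Lemma 4 can be made by solving finitely many LPs. Apply the lemma to $\mathcal K$ and a maximizer $w$ of $c$ over $\mathcal K$. If the steps do not stop, they produce a polytope $S'\supseteq\mathcal F$ on which $c$ is constant. Run Algorithm 1 from $S'$. All vertices are now optimal, and the proof of Theorem 1 applies with $V=0$.

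The total number of cuts is at most $(J+1)^{N^2(4\Delta/\delta+1)}+3n^2mQ^{n+5}$, and (4) gives the stated bound. A returned point is optimal in a relaxation of $\mathcal F$, so its value is at most $c^*$. □

### 4.3 Discussion

Further valid cuts, such as the singular-vector cuts of Fampa and Lee (2018), may be added between iterations of Algorithm 1 without affecting Theorem 1. Theorem 2, by contrast, relies on its own choice of vertices and cuts. It does not assert that earlier algorithms terminate when $\gamma=0$.

Lemma 2 also yields a bound for the original algorithm of Rahimian and Mehrotra (2020) with Euclidean projections. Take $M=\Delta/\min\{\gamma,\epsilon\}$, and let $\Lambda$ be a common Lipschitz constant of the functions $L_k-Mc$. A vertex $\hat z$ that maximizes $\Psi$ over $S^t$ is $\min\{\gamma,\epsilon\}$-optimal. If it is $\epsilon$-feasible, their algorithm stops. Otherwise it uses the pair $(i,j)$ of $k(\hat z)$, whose violation exceeds their threshold $\epsilon/4$. By (5), $L_{k(\hat z)}-Mc\le\Psi(\hat z)-\delta$ on this disjunction. The projection cut therefore removes the open ball of radius $\delta/\Lambda$ around $\hat z$. The usual packing argument bounds the number of iterations by

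$$1+(1+2\Lambda\operatorname{diam}(\mathcal K)/\delta)^{n+m+nm}.$$

Our bounds concern pure cutting plane algorithms. They do not improve on the roughly $\epsilon^{-n}$ LPs used by a direct grid search over $x$.

## 5 Lower Bounds

### 5.1 Dependence on the Exploration Parameter

A *$\gamma$-run* is a sequence of polytopes $\mathcal K=S^0\supseteq S^1\supseteq\cdots$ in which $S^{t+1}$ arises from $S^t$ by adding finitely many inequalities. Each inequality must be valid for $\mathcal D(S^t,\hat z)$, for some unit vectors $u,v$ and some $\gamma$-optimal point $\hat z$ of $S^t$.

This definition covers both algorithms of Section 4 and that of Rahimian and Mehrotra (2020). To certify $\epsilon$-optimality, each of them needs an $\epsilon$-feasible point whose value is within $\epsilon$ of $\theta(S^t)$. In Example 1, this requires $\theta(S^t)\ge-2\epsilon$.

**Theorem 3.** *Let $0<\epsilon\le2^{-13}$ and $\gamma\ge0$. In Example 1, every $\gamma$-run with $\theta(S^T)\ge-2\epsilon$ satisfies*

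$$T\ge\min\Big\{\frac\epsilon\gamma,\ \frac1{11}\exp\Big(\frac1{4096\,\epsilon}\Big)\Big\},$$

*where $\epsilon/0=+\infty$.*

*Proof.* Let $f_t(y)=\max\{W:(y,W)\in S^t\}$ and $\mu_t=\max f_t=-\theta(S^t)$. Since $\mathcal F\subseteq S^t$, the function $f_t$ is concave and nonnegative on $[-1,1]$. Hence $f_t\ge\mu_t/4$ on $[-\frac12,\frac12]$. From (3), $\varphi(y)\ge(1-|y|)|y-\hat y|/4$.

*Step 1: reaching a gap of order $\epsilon$.* If $|\hat y|\ge\frac14$, then $\varphi(0)\ge\frac1{16}$. Otherwise $\varphi(\pm\frac12)\ge\frac1{32}$. In both cases, the point $(0,\min\{\mu_t/4,1/32\})$ lies in $\operatorname{conv}\mathcal D(S^t,\hat z)$. Therefore

$$\mu_{t+1}\ge\min\{\mu_t/4,1/32\}.$$

Let $t_0\le T$ be the first index with $\mu_{t_0}\le64\epsilon$. Since $\mu_0=1$, we have $\mu_{t_0}\ge16\epsilon$. So $f_{t_0}\ge4\epsilon$ on $[-\frac12,\frac12]$.

Put $\varrho=1024\epsilon\le\frac18$. If $|y|\le\frac34$ and $|y-\hat y|\ge\varrho$, then $\varphi(y)\ge64\epsilon$. Thus, for $t\ge t_0$,

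$$(y,f_t(y))\in\mathcal D(S^t,\hat z)\quad\text{whenever }|y|\le\tfrac34\text{ and }|y-\hat y|\ge\varrho.\tag{9}$$

*Step 2: an exponential barrier.* Define

$$\nu_t=\min\{\mu_t,4\epsilon\},\qquad \pi(y)=\exp\Big(-\frac{(1/2-|y|)^+}{2\varrho}\Big).$$

We show by induction that, for $t\ge t_0$ and $|y|\le1$,

$$f_t(y)\ge(1-\pi(y))\nu_t-\gamma.\tag{10}$$

This is trivial for $|y|\ge\frac12$, and it holds at $t_0$ by Step 1. Assume it for $t$, and fix $y$ with $|y|<\frac12$.

Let $z^*=(y^*,\mu_{t+1})$ be an optimal point of $S^{t+1}$. For a $\gamma$-optimal point $\hat z$ of $S^t$, consider the set $\operatorname{conv}(\mathcal D(S^t,\hat z)\cup\{z^*\})$. It lies in $S^t$, contains $\mathcal F$, and satisfies every cut derived at $\hat z$ in this iteration. Let $\bar f$ be its concave upper boundary. It suffices to prove, for each such $\hat z$, that

$$\bar f(y)\ge(1-\pi(y))\nu_{t+1}-\gamma.$$

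If $|y-\hat y|\ge\varrho$, this follows from (9), (10) and $\nu_{t+1}\le\nu_t$. Otherwise $y$ lies in $I=[\hat y-\varrho,\hat y+\varrho]\subseteq[-\frac34,\frac34]$. By (9), $\bar f=f_t$ at both endpoints of $I$.

There is a point $a\in I$ with $\bar f(a)\ge\nu_{t+1}-\gamma$. If $y^*\in I$, take $a=y^*$. If not, take the endpoint of $I$ between $y^*$ and $\hat y$, where concavity gives $f_t(a)\ge\min\{\mu_{t+1},\mu_t-\gamma\}$.

Write $y=(1-s)a+sb$, where $b$ is an endpoint of $I$ and $s\in[0,1]$. Then $|b-y|\le2\varrho(1-s)$, so

$$s\,\pi(b)\le se^{1-s}\pi(y)\le\pi(y).$$

By concavity of $\bar f$ and by (10) at $b$,

$$\bar f(y)\ge(1-s\pi(b))\nu_{t+1}-\gamma\ge(1-\pi(y))\nu_{t+1}-\gamma.$$

This proves (10).

*Step 3: progress per iteration.* Let $t\ge t_0$. By (9), each disjunction contains either $(0,f_t(0))$ or two points of the graph of $f_t$ over $[-2\varrho,2\varrho]$ on opposite sides of $0$. Hence

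$$\mu_{t+1}\ge\min_{|y|\le2\varrho}f_t(y)\ge\big(1-e^{1-1/(4\varrho)}\big)\nu_t-\gamma.$$

Since $\nu_t\le4\epsilon$ and $4e<11$, it follows that

$$\nu_t-\nu_{t+1}\le\gamma+11\epsilon\,e^{-1/(4096\epsilon)}.$$

Finally, $\nu_{t_0}=4\epsilon$ and $\nu_T\le2\epsilon$. So $T\ge2\epsilon/(\gamma+11\epsilon e^{-1/(4096\epsilon)})$, which implies the theorem. □

In Example 1, Algorithm 1 with $\gamma=\epsilon$ uses $O(\epsilon^{-7})$ cuts, while $\gamma=0$ forces $\exp(\Omega(1/\epsilon))$ iterations. Taking $\gamma=e^{-1/(4096\epsilon)}$ also shows that Theorem 1 cannot hold with a bound of the form $\operatorname{poly}(1/\epsilon)\,\gamma^{-a}$ for any $a<1$. Theorem 3 is specific to the disjunctions (2) with unit vectors. Other techniques, such as bound tightening, solve Example 1 at once.

### 5.2 Dependence on the Dimension

A *refutation* is a sequence of cuts whose addition makes $\mathcal K$ empty. Each cut must be valid for some $\mathcal D(S,\hat z)$, where $S$ is $\mathcal K$ intersected with some of the earlier cuts. The point $\hat z\in S$ and the vectors $u,v$ are arbitrary. Finding an empty disjunction counts as the cut $0\ge1$.

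**Theorem 4.** *For every $n\ge1$ and every $\nu<n$, there are $m\ge n$ and $C>0$ with the following property. For all sufficiently small $\epsilon$, some instance of (1) with dimensions $n,m$, zero objective and $R=2$ has no $\epsilon$-feasible point in the standard bases, and every refutation of it has at least $C\epsilon^{-\nu}$ cuts. The instance has $O(\epsilon^{-n})$ constraints.*

For the proof, we first encode a long linear order in fixed dimension.

**Lemma 5.** *Let $B\ge2$ and $s\ge1$ be integers, and let $\ell=B^s$. There are vectors $\alpha_a,y^a\in\mathbb R^{B+1}$, $a\in[\ell]$, with $\|\alpha_a\|_1\le2$ and $\|y^a\|_\infty\le2$, such that*

$$\operatorname{sign}(b-a)\,\alpha_a^\top y^b\ge900^{-s}\qquad\text{for all }a\ne b.$$

*Proof.* Let $e_0,\dots,e_B$ be the standard basis, and put $o=e_1+\dots+e_B$. For $d\in[B]$, define

$$w_d=e_0+\sum_{j=1}^B\operatorname{sign}(d-j)e_j,\qquad X_d=w_de_0^\top,\qquad Y_d=o\,e_d^\top,\qquad Z_d=I-X_d-Y_d,$$

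where $\operatorname{sign}(0)=0$. We have $e_0^\top w_d=e_d^\top o=1$ and $e_0^\top o=e_d^\top w_d=0$. So the three matrices are idempotent, and the product of any two different ones is zero. With $\zeta=1/30$, put

$$P_d=X_d+\zeta Z_d+\zeta^2Y_d,\qquad P'_d=Y_d+\zeta Z_d+\zeta^2X_d.$$

Then $P'_dP_d=\zeta^2I$, $e_0^\top P_d=e_0^\top$ and $P'_do=o$. The matrix $P_d-X_d=\zeta(I-X_d-(1-\zeta)Y_d)$ has maximum absolute row sum at most $1/10$. The same holds for $P'_d-Y_d$. This has two consequences.

- If $e_0^\top y=1$ and $\|y\|_\infty\le2$, then $P_dy$ has the same two properties, and $\|P_dy-w_d\|_\infty\le1/5$.
- If $\alpha^\top o=1$ and $\|\alpha\|_1\le2$, then $(P'_d)^\top\alpha$ has the same two properties, and $\|(P'_d)^\top\alpha-e_d\|_1\le1/5$.

Identify $[\ell]$ with the words $a_1\cdots a_s$ over $[B]$ in lexicographic order. Set

$$y^a=P_{a_1}\cdots P_{a_s}e_0,\qquad \alpha_a^\top=e_1^\top P'_{a_s}\cdots P'_{a_1}.$$

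The norm bounds follow. If $a$ and $b$ first differ in position $k$, then

$$\alpha_a^\top y^b=\zeta^{2(k-1)}\big(e_1^\top P'_{a_s}\cdots P'_{a_k}\big)\big(P_{b_k}\cdots P_{b_s}e_0\big).$$

The product of the two bracketed factors differs from $e_{a_k}^\top w_{b_k}=\operatorname{sign}(b-a)$ by at most $\frac15+\frac15+\frac1{25}<\frac12$. Since $\zeta^{2(k-1)}/2\ge900^{-s}$, the lemma follows. □

*Proof of Theorem 4.* Choose $B>900$ with $n(1-\log_B900)\ge\nu$, and put $m=n(B+1)$. Let $\ell=B^s$ be the largest power of $B$ not exceeding $1/(3\epsilon)$. Put $\mu=900^{-s}$ and $t_a=(a-\frac12)/\ell$ for $a\in[\ell]$. The variables are $x\in[0,1]^n$ and $y_1,\dots,y_n\in[-2,2]^{B+1}$, and the constraints are

$$\sum_{i=1}^n(x_i-t_{a_i})\,\alpha_{a_i}^\top y_i\ge\frac{3n}\ell,\qquad (a_1,\dots,a_n)\in[\ell]^n.\tag{11}$$

Given any $x$, choose $a$ with $|x_i-t_{a_i}|\le1/(2\ell)$ for all $i$. The left side of (11) is then at most $2n/\ell$. At an $\epsilon$-feasible point, its lifted version would be at most $2n/\ell+2n\epsilon<3n/\ell$. So no such point exists.

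For $b\in[\ell]^n$, let $z^b$ be the point with $x_i=t_{b_i}$, $y_i=y^{b_i}$ and $W=xy^\top$. It satisfies the variable bounds and the McCormick inequalities. By Lemma 5, the left side of (11) at $z^b$ is at least $\mu\|a-b\|_1/\ell$. Thus $z^b$ can violate constraint $a$ only if $\|a-b\|_\infty<3n/\mu$. Each constraint is therefore violated by at most $(7n/\mu)^n$ of these points.

Now consider a refutation with $T$ cuts. We use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Here $d+1=(n+1)(m+1)$.

For each cut, each of the four outer bounds on $p$ and $q$ follows from at most $d+1$ inequalities of $S$. For each of the four terms, the cut follows from (2) and at most $d+1$ inequalities of $S$. The final polytope is already made empty by at most $d+1$ of its inequalities. Mark all these inequalities. There are at most $(d+1)(8T+1)$ of them.

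Suppose that some $z^b$ satisfies all marked constraints of the form (11). We claim, by induction along the refutation, that it satisfies every cut. At each cut it satisfies the marked inequalities, so its values of $p$ and $q$ lie in the ranges used. Since $W=xy^\top$, it satisfies (2) for one of the terms, and hence it satisfies the cut. It then satisfies all the inequalities marked for the final polytope, which is impossible.

So each of the $\ell^n$ points violates a marked constraint, and

$$(n+1)(m+1)(8T+1)\ge\Big(\frac{\mu\ell}{7n}\Big)^n=\frac{\ell^{\,n(1-\log_B900)}}{(7n)^n}.$$

Since $\ell>1/(3B\epsilon)$, the theorem follows. □

## 6 Conclusion

For bilinear programs with bounded variables, the disjunctions of Fampa and Lee support a pure cutting plane algorithm with an explicit bound and no vertex enumeration. Only the smaller block of variables enters the exponent. Near-optimal vertices are not needed for finite convergence, but with these disjunctions they are needed for a bound polynomial in $1/\epsilon$.

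Two gaps remain. For feasibility problems with arbitrarily many constraints, the worst exponent over all fixed $m$ lies between $n$ and $n+5$, and we have not determined it when $m$ is close to $n$. For Example 1 with $\gamma=0$, the logarithm of the least possible number of iterations lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-8}\log(1/\epsilon))$.
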